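\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\bar\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}
\newcommand{\step}[2]{\par\smallskip\noindent\emph{Step #1 (#2).}}

\title{Certified Unmixing from an Optimal Number of Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose each of $M$ measured mixtures combines at most $k$ profiles from an unknown pool of $N$. When the pool satisfies only a spark condition, the known uniqueness theorems for sparse decompositions ask for more than $\binom Nk$ samples, and the recovery certificate of Chang and Chen depends, under noise, on an open conjecture. This paper gives a certificate that needs no conjecture and no repeated support. Its main condition is read off the returned solution: for any two slots, at least $8k$ samples use the first and not the second. For almost all concentrations, an exact $k$-sparse decomposition with this property, the spark condition, and no more usage than the truth is the truth. For uniformly random supports it follows that $\Theta(N+(N/k)\log N)$ samples are necessary and sufficient for exact recovery, at every $k\le N/2$ and with no incoherence assumption. The same order of samples tolerates adversarial noise of inverse quasi-polynomial size, and $O(N^{1+\beta})$ samples tolerate inverse polynomial noise for each $\beta>0$, with error linear in the noise. The conjecture itself is false as stated.
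\end{abstract}

\section{Introduction}

The spectrum of a mixture is a weighted sum of the spectra of its constituents. Multivariate curve resolution asks for the constituent spectra and the weights when only the sums have been measured. If every mixture has few constituents, this is the problem of sparse dictionary learning. Each sample costs an experiment, so it matters how many samples determine the answer, and whether a proposed answer can be recognized as correct.

\citet{cc} study the second question in their generative model, gMCR. Their central result, Theorem~2, certifies a decomposition that fits the data and selects no more components in total than the truth does. For a learned pool the result has three limitations. First, it assumes that no sample is explained with too few directions, which cannot be observed in general. Second, its noisy part is conditional on their Conjecture~R. Third, the conclusion of that conjecture requires $k$ samples with one and the same support of size $k$. Among $M$ uniformly random supports the expected number of such $k$-tuples is at most $M^k\binom Nk^{1-k}$. Even if it were granted, the conjecture would therefore need superpolynomially many samples as $k$ grows.

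This paper removes the three limitations, at the price of assuming that the concentrations vary continuously. The proof compares the number of free parameters in a competing pool with the number of constraints that pool puts on the concentrations. The contributions are the following.
\begin{itemize}
\item \textbf{A certificate without repeated supports.} A counting condition on the returned supports certifies the pool, the component count, every support, and every concentration (Theorem~\ref{thm:exact}). Its threshold is optimal within a factor of eight.
\item \textbf{Unconditional recovery under noise.} With a larger constant, the same certificate is stable under arbitrary small noise (Theorem~\ref{thm:noise}). Conjecture~R fails for every $k\ge2$ (Proposition~\ref{prop:limits}).
\item \textbf{The number of samples.} For uniform supports, $32\max\{N,(N/k)\log(N/\alpha)\}$ samples recover any pool satisfying the spark condition with probability $1-\alpha$. No estimator improves the order in $N$ and $k$. For $k=o(\log N)$ the threshold is $(1+o(1))(N/k)\log N$ (Theorem~\ref{thm:samples}).
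\item \textbf{Uniqueness with no certificate.} With $O(Nk+(N/k)\log N)$ samples, the truth is the only $k$-sparse factorization with at most $N$ profiles (Proposition~\ref{prop:free}).
\end{itemize}

\section{Related Work}

\paragraph{How many samples does the spark condition need?}
\citet{aeb} proved uniqueness from $(k+1)\binom Nk$ samples. \citet{hs} obtained that count for a fixed pool and random coefficients, with no condition on the competing pool beyond its size. \citet{gh} added stability under noise, using $N(k-1)\binom Nk+N$ samples. They posed the necessary sample count as an open problem and gave reasons to doubt a polynomial bound in general. These proofs identify the span of a support from several samples that share it. Theorem~\ref{thm:samples} determines the order of the sample count for recovering a fixed pool from random samples, and Proposition~\ref{prop:free} gives a polynomial bound for uniqueness in the sense of Hillar and Sommer. The codes of Garfinkle and Hillar work for all pools at once, which is not claimed here.

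\paragraph{Fewer samples under other hypotheses.}
For linearly independent profiles, $O(N\log N)$ random samples suffice \citep{sww,adamczak}, as do $O(N^3/(N-k)^2)$ well-spread ones \citep{cg}. For overcomplete pools, \citet{aan} obtain a near-linear count under incoherence. \citet{av} obtain a polynomial count under near isometry on sparse vectors and symmetric coefficients. \citet{sh} identify an overcomplete pool by an $\ell_1$ and volume criterion, under a scattering condition that they verify for sparse Gaussian coefficients. \citet{sk} predicted a linear count for random pools by the replica method. \citet{pkg} prove recovery at the level of the data distribution when each component has positive probability of occurring without any given other one. Definition~\ref{def:sep} is a finite-sample form of their condition, and a quantitative form of the singleton intersection property of \citet{gh}.

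\paragraph{Where the tools come from.}
\citet{stw} count parameters to bound the size of a dictionary for fully generic data, and transcendence degree is a standard tool in rigidity theory \citep{jjs}. Recovering profiles by intersecting spans follows \citet{hs}, \citet{gh}, and \citet{cc}. Lemma~\ref{lem:pin} has the form of a subspace design inequality \citep{gx}, and \citet{dgos} prove related rigidity bounds for incidence structures. Using the margin to keep many learned spans from covering one true span appears in \citet{pkg}. The determinant potential in Lemma~\ref{lem:cells} is the one used for linear bandits \citep{aps}. The new step is a bound on the parameters of a competing pool in terms of its own disagreement with the truth.

\section{The Model and the Certificate}
\label{sec:model}

\paragraph{The model.}
A \emph{pool} is a finite family of unit vectors in $\R^d$. The true pool is $S=(s_1,\dots,s_N)$, and for $m\in[M]$ the observed sample is
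\[
y_m=x_m+\varepsilon_m,\qquad x_m=\sum_{i\in J_m}c_{mi}s_i,\qquad |J_m|\le k,\qquad \|\varepsilon_m\|\le\varepsilon_{\rm ns}.
\]
Units are chosen so that $0<c_{\min}\le c_{mi}\le1$. The noise may depend on everything else. Until \S\ref{sec:samples} the supports $J_m$ are fixed and arbitrary, and components that never occur are deleted, so $N$ is the true component count. Logarithms are natural.

\begin{definition}[Margin and spread]
A pool has \emph{margin} $\sigma\in(0,1]$ if every matrix formed from at most $2k$ of its vectors has smallest singular value at least $\sigma$. It satisfies the \emph{spark condition} if it has some positive margin. The concentrations have \emph{spread} $w\in(0,1]$ if each $c_{mi}$, conditionally on all the others, has a density bounded by $1/w$.
\end{definition}

For example, independent concentrations that are uniform on intervals of length $w$ have spread $w$.

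\paragraph{The certificate.}
A \emph{candidate} consists of a pool $T=(t_1,\dots,t_{\hat N})$ with any number $\hat N\ge2$ of \emph{slots}, supports $A_m\subseteq[\hat N]$, and coefficients $\hat c_{mj}>0$ for $j\in A_m$.

\begin{definition}[Separation]
\label{def:sep}
The \emph{separation} of the supports $(A_m)$ is
\[
\min_{j\ne j'}\ \bigl|\{m:\ j\in A_m,\ j'\notin A_m\}\bigr|.
\]
\end{definition}

The certificate has three parameters, $\varepsilon_{\rm fit}$, $\sigma$, and $D>0$, and four conditions.
\begin{description}
\item[(Fit)] $|A_m|\le k$ and $\|y_m-\sum_{j\in A_m}\hat c_{mj}t_j\|\le\varepsilon_{\rm fit}$ for every $m$.
\item[(Margin)] $T$ has margin $\sigma$.
\item[(Sep)] The supports $(A_m)$ have separation at least $D$.
\item[(Use)] $\sum_m|A_m|\le\sum_m|J_m|$.
\end{description}
Conditions (Fit), (Margin), and (Use) are taken from \citet{cc}. Only (Use) mentions the truth. If every sample has exactly $k$ components, then (Use) follows from (Fit), and the whole certificate can be evaluated from the data and the candidate.

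Write $\be=\varepsilon_{\rm fit}+\varepsilon_{\rm ns}$ and $\xi(\delta)=3k^{3/2}\delta/\sigma^2$. A candidate is \emph{$\delta$-correct} if $\hat N=N$ and, after the slots are relabeled,
\[
A_m=J_m,\qquad \|t_i-s_i\|\le\delta,\qquad \|\hat c_m-c_m\|\le\xi(\delta)\qquad\text{for all } m,i.
\]
A $0$-correct candidate is the truth up to relabeling.

\section{What Can Be Known from Few Mixtures: The Theory}

Theorem~\ref{thm:exact} treats exact data and contains the main idea. Theorem~\ref{thm:noise} carries it over to noise. Theorem~\ref{thm:samples} converts separation into a sample count and gives the matching lower bound. The proofs are in the appendices.

\subsection{A Certificate Without Repeated Supports}

\begin{theorem}[Exact certified recovery]
\label{thm:exact}
Let $S$ satisfy the spark condition, let the concentrations have a joint density, and let $\be=0$. With probability one, every candidate that passes the certificate with $D=8k$ and some $\sigma>0$ is the truth up to relabeling.
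\end{theorem}

The reason is a count. Let $R$ be the number of dimensions, summed over samples, by which the candidate spans fail to contain the true spans. Given the candidate pool, the concentrations satisfy $R$ independent linear equations. For generic concentrations this is possible only if the pool carries at least $R$ free parameters. But a pool that disagrees with the truth in few dimensions has few parameters. At most $2R/D$ slots are exceptional, and every other slot is confined to a small subspace by the slots before it. In total the pool carries at most $(8k-2)R/D$ parameters, so $R=0$.

Both the order of the threshold and the variation of the concentrations are needed.

\begin{proposition}[Two obstructions]
\label{prop:limits}
Let $k\ge2$.
\emph{(a)} Theorem~\ref{thm:exact} is false with $D=k-1$.
\emph{(b)} For every $D$ there are noiseless data with all concentrations equal to one, and a candidate with wrong profiles that passes the certificate with separation at least $D$. This candidate also satisfies the hypotheses \emph{(C6)} and \emph{(C8)--(C11)} of Conjecture~R of \citet{cc}. The conjecture is false for these data, and so is the conclusion of their Theorem~2(c).
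\end{proposition}

\subsection{The Certificate Under Noise}

\begin{theorem}[Certified recovery under noise; informal]
\label{thm:noise}
Let $S$ have margin $\sigma$ and let the concentrations have spread $w$. Each of the following holds with probability at least $1-\alpha$, provided the resulting concentration error $\xi(\delta)$ is below the concentration floors.

\emph{(a)} If $D\ge Ck$, every candidate that passes the certificate is $\delta$-correct with
\[
\delta=\Bigl(\frac{M}{\sigma w\alpha}\Bigr)^{CL^2}\be,\qquad L=\Bigl\lceil\frac{\log M}{\log(D/k)}\Bigr\rceil .
\]
Here $C$ is an absolute constant.

\emph{(b)} Suppose a passing candidate also has coefficients at least $\vartheta$ and support sizes $|A_m|=|J_m|$, as in the certificate of \citet{cc}. If its separation exceeds $d\hat N$ times a logarithmic factor, it is $\delta$-correct with $\delta=360\,k^{5/2}\be/(w\sigma^3\vartheta)$.
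\end{theorem}

Appendix~\ref{app:noise} has the formal statement. Part (a) uses no isolating pairs, no coefficient floor for the candidate, and no lower bound on its support sizes. It does not involve the dimension $d$. Part (b) asks for more samples and gives an error that is independent of $N$ and $M$. In both parts the solver may choose its supports after seeing the data, which is the difficulty that Conjecture~R was introduced to handle.

\subsection{The Number of Samples}
\label{sec:samples}

Now let $N\ge2$, and draw the supports independently from a law on subsets $J\subseteq[N]$ of size at most $k$. The assumptions on the concentrations are made conditionally on the supports. Put
\[
p=\min_{i\ne i'}\Pr(i\in J,\ i'\notin J).
\]
The supports are \emph{uniform} if $J$ is a uniformly random $k$-subset and $k\le N/2$. For noiseless data, the \emph{separated estimator} returns a candidate of least usage $\sum_m|A_m|$ among the exact $k$-sparse candidates that satisfy the spark condition and have separation at least $8k$. Its only input besides the data is $k$.

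\begin{theorem}[Sample complexity]
\label{thm:samples}
Let the data be noiseless and let the concentrations have a joint density.

\emph{(a)} If $Mp\ge\max\{2D,16\log(N/\alpha)\}$, the true supports have separation at least $D$ with probability at least $1-\alpha$. When this holds with $D=8k$, the separated estimator recovers any given pool satisfying the spark condition, with all supports and concentrations, with probability at least $1-\alpha$. For uniform supports it is enough that
\[
M\ \ge\ 32\max\Bigl\{N,\ \frac Nk\log\frac N\alpha\Bigr\}.
\]

\emph{(b)} Let the supports be uniform and $d\ge2k$. Draw the profiles independently and uniformly from the unit sphere, independently of everything else, so that the spark condition holds almost surely. If $M<\max\{N/2,\ \frac N{4k}\log N\}$, every estimator recovers the pool with probability at most $N^{-1/2}$.

\emph{(c)} Let the supports be uniform, let $N\to\infty$ with $k=o(\log N)$, and fix $\beta\in(0,1)$. The success probability in (a) tends to one if $M\ge(1+\beta)\frac Nk\log N$. The success probability in (b) tends to zero if $M\le(1-\beta)\frac Nk\log N$.
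\end{theorem}

Part (a) also supplies the separation that Theorem~\ref{thm:noise} requires. If $\varepsilon_{\rm fit}\ge\varepsilon_{\rm ns}$, the truth then passes the certificate. So does any candidate of least usage among those satisfying (Fit), (Margin), and (Sep). Take uniform supports, with $\sigma,w,c_{\min},\alpha\ge N^{-O(1)}$. The choice $D=Ck$ gives recovery from $O(N+(N/k)\log N)$ samples at noise level $\exp(-O(\log^3N))$. For fixed $\beta\in(0,1)$, the choice $D=CkN^\beta$ gives recovery from $O(N^{1+\beta})$ samples at noise level $N^{-O(1/\beta^2)}$.

A further factor of at most $O(k)$ in the sample count removes every condition on the competing pool except its size.

\begin{proposition}[Uniqueness among all small pools]
\label{prop:free}
Let $S$ satisfy the spark condition, let $|J_m|=k$ for all $m$, and let the concentrations have a joint density. Suppose any two components occur together in at most $\lambda$ samples, and each component occurs in more than $\lambda+k^2$ samples. With probability one, every exact $k$-sparse factorization of $(x_m)$ over at most $N$ vectors, with arbitrary real coefficients, is the truth up to relabeling and scaling. For uniform supports the hypothesis on occurrences holds with probability at least $1-\alpha$ once $M\ge C(Nk+(N/k)\log(N/\alpha))$, for an absolute constant $C$.
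\end{proposition}

\section{Discussion}

\paragraph{What separation establishes.}
A study does not have to repeat any combination of components. It is enough that each component appears $8k$ times in the absence of each other component, at varying concentrations. With uniform supports this happens, up to a constant factor, as soon as there are $N$ samples and every component has been seen. Similarity among the profiles affects the tolerable noise, but it does not affect this sample count.

\paragraph{Scope and open questions.}
The results concern identification. They give no efficient method for finding a certified candidate or for checking its margin. The constants in Theorem~\ref{thm:noise}(a) are far too large for numerical use, and its noise tolerance at the optimal sample count is only inverse quasi-polynomial. Whether inverse polynomial noise can be tolerated at that count is left open. So is the question of whether $Nk$ can be replaced by $N$ in Proposition~\ref{prop:free}.

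\appendix

\section{Notation and Four Geometric Lemmas}

This appendix is deterministic. Lemmas~\ref{lem:int}--\ref{lem:dec} pass from agreement of spans to agreement of decompositions. Lemma~\ref{lem:pin} confines a slot when the spans disagree.

\paragraph{Notation.}
Write $W_A=\spn(t_j:j\in A)$, $W_m=W_{A_m}$, and $V_m=\spn(s_i:i\in J_m)$. The orthogonal projection onto $V$ is $\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$. For unit vectors put $\rho(t,t')=\min\{\|t-t'\|,\|t+t'\|\}$. This is a metric on lines, and $\rho(t,t')\le\sqrt2\dist(t,\R t')$.

The following facts about principal angles are standard \citep[\S I.5]{ss}. The maps $\Pi_W^\perp|_V$ and $\Pi_V^\perp|_W$ have the same singular values in $[0,1)$, with multiplicity. The larger of their two norms equals $\gap(V,W)=\|\Pi_V-\Pi_W\|$. The two norms are equal when $\dim V=\dim W$, and a gap below one forces equal dimensions.

For $\tau\in[0,1)$, let $g_m(\tau)$ and $r_m(\tau)$ count the singular values exceeding $\tau$ of $\Pi_{W_m}^\perp|_{V_m}$ and of $\Pi_{V_m}^\perp|_{W_m}$, respectively. Put $h_m=g_m+r_m$. Then $h_m(\tau)=0$ exactly when $\gap(V_m,W_m)\le\tau$. If both pools satisfy the spark condition, then $g_m(\tau)-r_m(\tau)=|J_m|-|A_m|$, so (Use) gives
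\begin{equation}
\sum_m r_m(\tau)\le\sum_m g_m(\tau).
\label{eq:use}
\end{equation}
In the four lemmas both pools have margin $\sigma$, all supports have size at most $k$, and $\hat N\ge2$.

\begin{lemma}[Intersection]
\label{lem:int}
Let $\mathcal A$ be a nonempty family of supports with intersection $I$. For every $v\in\R^d$,
\[
\dist(v,W_I)\le\frac{3k}\sigma\max_{A\in\mathcal A}\dist(v,W_A).
\]
The same holds for the true pool.
\end{lemma}

\begin{proof}
Let $\tau$ be the maximum. Write $\Pi_{W_A}v=Ta^A$ with $a^A$ supported on $A$, and fix $B\in\mathcal A$. The margin gives $\|a^A-a^B\|\le2\tau/\sigma$. Each coordinate outside $I$ vanishes in some $a^A$, so in $a^B$ it has magnitude at most $2\tau/\sigma$. Deleting these coordinates from $a^B$ gives a point of $W_I$ within $\tau+2k\tau/\sigma$ of $v$.
\end{proof}

\begin{lemma}[Matching]
\label{lem:match}
Suppose $\gap(V_m,W_m)\le\gamma<\sigma/(3k)$ for all $m$ in a set $\mathcal G$. There is a bijection $\phi:\bigcup_{\mathcal G}A_m\to\bigcup_{\mathcal G}J_m$ with $\phi(A_m)=J_m$ for $m\in\mathcal G$. If $(A_m)_{m\in\mathcal G}$ has positive separation, then $\rho(t_j,s_{\phi(j)})\le5k\gamma/\sigma$ for every slot $j$.
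\end{lemma}

\begin{proof}
Let $G\subseteq\mathcal G$ be nonempty. A unit vector in the span indexed by $\bigcap_GJ_m$ is within $\gamma$ of each $W_m$, $m\in G$. By Lemma~\ref{lem:int} it is within $3k\gamma/\sigma$ of the span indexed by $\bigcap_GA_m$. By symmetry these two spans have gap at most $3k\gamma/\sigma<1$. Hence $|\bigcap_GJ_m|=|\bigcap_GA_m|$.

By inclusion--exclusion, equally many components and slots have exactly $G$ as their set of occurrences in $\mathcal G$. Matching them for each $G$ defines $\phi$. For the last claim let $G$ consist of the samples in $\mathcal G$ that use $j$. The two intersections are then $\{\phi(j)\}$ and $\{j\}$, and $3\sqrt2<5$.
\end{proof}

\begin{lemma}[Decoding]
\label{lem:dec}
Let a candidate pass the certificate, and let $\be\le\delta\le1$. Suppose each slot $j$ has a sign $\omega_j$ and a component $\phi(j)$ with $\|t_j-\omega_js_{\phi(j)}\|\le\delta$. Let $c'_m\in\R^N$ have $i$th entry $\sum_{j\in A_m,\,\phi(j)=i}\omega_j\hat c_{mj}$. Then $\|c'_m-c_m\|\le\xi(\delta)$. If $\xi(\delta)<c_{\min}$, the candidate is $\delta$-correct.
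\end{lemma}

\begin{proof}
Since $\|x_m\|\le k$, (Fit) and (Margin) give $\|\hat c_m\|\le2k/\sigma$. Hence $\|S(c_m-c'_m)\|\le\be+2k^{3/2}\delta/\sigma\le\sigma\xi(\delta)$, and the margin of $S$ gives the first claim.

Let $\xi(\delta)<c_{\min}$. Then $\delta<\sigma/3$. Distinct slots are at $\rho$-distance at least $\sqrt2\sigma$, so $\phi$ is injective. The vector $c'_m$ is positive on $J_m$. Thus $J_m\subseteq\phi(A_m)$, and the corresponding signs are positive. By (Use), $J_m=\phi(A_m)$ for all $m$. Every slot and every component occurs in some sample, so $\phi$ is a bijection and all signs are positive.
\end{proof}

\begin{lemma}[Confinement]
\label{lem:pin}
Fix a slot $j$ and a set $G$ of samples such that every other slot is absent from at least $D_1>0$ of the supports $A_m$, $m\in G$. For $m\in G$ let $E_m\supseteq W_m$ be a subspace with $\dim E_m\le\dim W_m+g_m$. There is a subspace $Z$ such that
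\[
\dim Z\le1+\frac2{D_1}\sum_{m\in G}g_m,\qquad
\dist(t,Z)\le\frac{4k^2}\sigma\Bigl(\sum_{m\in G}\dist(t,E_m)^2\Bigr)^{1/2}\quad\text{for all }t.
\]
In particular $\bigcap_GE_m\subseteq Z$.
\end{lemma}

\begin{proof}
\emph{Step 1 (the subspace).} Put $\gamma=\sigma/(4k^2)$. Let $Z$ be spanned by the eigenvectors of $\sum_G\Pi_{E_m}^\perp$ with eigenvalue at most $\gamma^2$. The distance bound follows from the spectral theorem. Put $Y_m=E_m\cap W_m^\perp$, of dimension at most $g_m$. A unit vector of $Z\cap Y_m^\perp$ is within $\gamma$ of $W_m$.

\step2{coordinates} Choose $m_0\in G$ minimizing $g_m$. Since $|G|\ge D_1$, we have $g_{m_0}\le\sum_Gg_m/D_1$. Put $Z_0=Z\cap Y_{m_0}^\perp$. For $z\in Z_0$ let $a(z)\in\R^{A_{m_0}}$ be the coefficient vector of $\Pi_{W_{m_0}}z$. The linear map $a$ is injective because $\gamma<1$. In a matrix of this map, choose a set $I$ of $\dim Z_0$ rows whose minor has the largest absolute value. By Cramer's rule every row is a combination of these rows with coefficients in $[-1,1]$. Therefore $\|a(z)\|_1\le k\|a(z)_I\|_1$.

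\step3{each support nearly contains $I$} We claim that $|I\setminus A_m|\le g_m$ for $m\in G$. Otherwise $\dim Z_0>|I\cap A_m|+g_m$, so some unit $z\in Z_0\cap Y_m^\perp$ has $a(z)_{I\cap A_m}=0$. This vector is within $\gamma$ of both $W_{m_0}$ and $W_m$. The margin then gives $|a(z)_i|\le2\gamma/\sigma$ for $i\notin A_m$. Hence $\|a(z)\|_1\le2k^2\gamma/\sigma=1/2$, and $1=\|z\|\le\gamma+1/2<1$, a contradiction.

\step4{summation} Each element of $I\setminus\{j\}$ is absent from at least $D_1$ supports. So $(|I|-1)D_1\le\sum_G|I\setminus A_m|\le\sum_Gg_m$. Finally $\dim Z\le|I|+g_{m_0}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

Step~1 fixes one event that serves all candidates. Steps~2--4 bound the parameters of a candidate, Step~5 counts its constraints, and Step~6 reads off the decomposition.

\begin{proof}
\emph{Step 1 (the event).} Let $F_0$ be the field generated over $\mathbb Q$ by the entries of $S$. It is countable, and a nonzero polynomial vanishes only on a null set. So with probability one the concentrations are algebraically independent over $F_0$. Fix such concentrations and any passing candidate. Write $g_m=g_m(0)$ and $r_m=r_m(0)$, that is,
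\[
g_m=\dim(V_m+W_m)-\dim W_m,\qquad r_m=\dim(V_m+W_m)-\dim V_m .
\]
Put $R=\sum_mg_m$. By (\ref{eq:use}), $\sum_mr_m\le R$.

\step2{reduction to dimension $2k$} The linear maps $\R^d\to\R^{2k}$ that are injective on every span of at most $2k$ vectors from $S$ and $T$ form a nonempty open set. Choose one with rational entries and apply it to all vectors. This preserves both spark conditions, the numbers $g_m$ and $r_m$, and the relations $x_m\in W_m$. The true profiles still have entries in $F_0$. For Steps~3--5, rescale each $t_j$ to have one coordinate equal to one. This changes no span.

\step3{seeds} Put $E_{mj}=V_m+\spn(t_i:i\in A_m,\ i<j)$. Call $j\in A_m$ \emph{novel in $m$} if $t_j\notin E_{mj}$. Exactly $r_m$ slots are novel in $m$. Call $j$ a \emph{seed} if it is novel in more than $D/2$ samples. There are at most $2R/D$ seeds.

If $j$ is not a seed, let $G_j$ be the set of samples that use $j$ and in which it is not novel. By (Sep), every other slot is absent from at least $D/2$ of these samples. Now $t_j$ lies in $Z_j=\bigcap_{G_j}E_{mj}$, which is contained in $\bigcap_{G_j}(V_m+W_m)$. Lemma~\ref{lem:pin} with $E_m=V_m+W_m$ gives
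\[
\dim Z_j-1\le\frac4D\sum_{m:\,j\in A_m}g_m .
\]

\step4{parameters} Let $F_j$ be generated over $F_{j-1}$ by the entries of $t_j$. If $j$ is a seed, this extension has transcendence degree at most $2k-1$. Otherwise $Z_j$ has a basis over $F_{j-1}$, and $t_j$ lies in the affine hyperplane of $Z_j$ on which a given coordinate equals one. The degree is then at most $\dim Z_j-1$. Each sample uses at most $k$ slots, so
\[
\operatorname{trdeg}(F_{\hat N}/F_0)\le(2k-1)\frac{2R}D+\frac{4kR}D=\frac{(8k-2)R}D .
\]

\step5{constraints} The vector $c_m$ lies in $\{c\in\R^{J_m}:\sum_ic_is_i\in W_m\}$. This subspace is defined over $F_{\hat N}$ and has dimension $|J_m|-g_m$. Adjoining all concentrations to $F_{\hat N}$ therefore raises the transcendence degree by at most $\sum_m|J_m|-R$. By Step~1 the resulting field has degree at least $\sum_m|J_m|$ over $F_0$. Hence $R\le(8k-2)R/D$. Since $D=8k$, we get $R=0$.

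\step6{conclusion} All $g_m$ and $r_m$ vanish, so $V_m=W_m$ for every $m$ in the original space. Apply Lemmas~\ref{lem:match} and~\ref{lem:dec} with $\gamma=\delta=0$ and any margin common to the two pools.
\end{proof}

\section{Formal Statement and Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

\paragraph{Theorem~\ref{thm:noise}, restated.}
Let $S$ have margin $\sigma$, let the concentrations have spread $w$, and fix $\alpha\in(0,1)$. Each conclusion below holds with probability at least $1-\alpha$ over the concentrations, simultaneously for all admissible noise vectors.

\emph{(a)} Fix $D$ with $10^9k\le D\le M$, and put
\[
L=\Bigl\lceil\frac{\log M}{\log(D/k)}\Bigr\rceil,\qquad \Lambda=\frac M{\sigma w\alpha},\qquad \delta=\Lambda^{9000L^2}\be .
\]
If $\xi(\delta)<c_{\min}$, every candidate that passes the certificate is $\delta$-correct.

\emph{(b)} Fix $\be>0$ and $\vartheta\in(0,1]$, put $\delta=360k^{5/2}\be/(w\sigma^3\vartheta)$, and suppose $\xi(\delta)<\min\{c_{\min},\vartheta\}$. Then a candidate is $\delta$-correct whenever it satisfies (Fit) and (Margin), has all $\hat c_{mj}\ge\vartheta$ and all $|A_m|=|J_m|$, and has separation at least
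\[
B(\hat N)=d\hat N\log\frac{12k^2}{\sigma\be}+\log\frac1\alpha .
\]

\medskip
The proof of (a) follows that of Theorem~\ref{thm:exact}, with covering numbers in place of transcendence degrees. Layer~I divides the competing pools into few small cells. Layer~II shows that one cell is unlikely to fit the data. Layer~III chooses a scale at which the second effect dominates, and then removes the dimension.

\paragraph{Notation.}
A \emph{configuration} is a pool $T$ with at least two slots, together with supports of size at most $k$, satisfying (Margin), (Sep), and (Use). It does not involve the concentrations. It \emph{fits within $\epsilon$} if $\dist(x_m,W_m)\le\epsilon$ for every $m$. Since $N,\hat N\le Mk$, there are finitely many support patterns. The events below that assert the existence of a configuration are therefore semialgebraic, and hence measurable.

Lemmas~\ref{lem:cells}--\ref{lem:core} are stated in a \emph{reduced setting}. There $d=4k$, and for some $Q\ge2Mk+1$ both pools have margin $1/Q$, the spread is $1/Q$, and $\|x_m\|\le Q$ always. The bounds $c_{\min}\le c_{mi}\le1$ are not used. Note that $Q\ge10^9$. Put
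\[
K=D/k,\qquad P=Q^{40L},\qquad \tau_l=P^{-l},\qquad
\Phi_l^H=\sum_{m\in H}\sum_{l'=1}^l h_m(\tau_{l'})\quad\text{for }H\subseteq[M].
\]
We use the volume bound: a ball of radius $u$ in dimension $z$ is covered by at most $(1+2u/v)^z$ balls of radius $v$.

\subsection*{Layer I: counting the competing pools}

\begin{lemma}[Cells]
\label{lem:cells}
Fix $H\subseteq[M]$, $D'>0$, $b>0$, and $n\ge1$, and put $b_l=2^{l-n-3}b$. Consider the configurations whose supports on $H$ have separation at least $D'$ and for which $\Phi_l^H\le b_l$ for $1\le l\le n+3$. After their slots are relabeled by elements of $[2Mk]$, they can be divided into at most
\[
Q^{6kb}P^{96kb/D'}
\]
cells with the following property. Any two pools $T,T'$ in one cell have the same slot labels, and $\rho(t_j,t'_j)\le2\tau_{n+1}$ for every $j$.
\end{lemma}

\begin{proof}
\emph{Step 1 (supports on $H$).} All but at most $b$ samples of $H$ have gap at most $\tau_{n+3}$. By Lemma~\ref{lem:match} we may relabel so that $A_m=J_m$ for those samples, giving the remaining slots labels in $\{N+1,\dots,N+Mk\}$. There are at most $(MQ^k+1)^b\le Q^{2kb}$ ways to list the exceptional samples of $H$ with their supports. Divide the configurations accordingly. Within a part, all supports on $H$ agree. So do the slot labels, since every slot is used in $H$.

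Measure diameters by $\max_j\rho(t_j,t'_j)$. Each part has diameter at most $2\tau_0$. For $l=3,\dots,n+3$ in turn, Steps~2--5 divide a part of diameter at most $2\tau_{l-3}$ into parts of diameter at most $2\tau_{l-2}$.

\step2{seeds} Fix a configuration. Put $\nu=k\tau_l$ and $u_{mj}=\Pi_{V_m}^\perp t_j$. For a set $\Sigma$ of slots, called seeds, and for $m\in H$, put
\[
C_m=\nu^2I+\sum_{i\in\Sigma\cap A_m}u_{mi}u_{mi}^\top .
\]
Call $j\in A_m\setminus\Sigma$ \emph{novel in $m$} if $u_{mj}^\top C_m^{-1}u_{mj}>P^2$. Start from $\Sigma=\emptyset$. While some slot is novel in more than $D'/2$ samples of $H$, add it to $\Sigma$ and charge each of these samples once.

A charge multiplies $\det C_m$ by more than $P^2$, and $\det C_m$ never decreases. Let $\beta_i$ be the singular values of $\Pi_{V_m}^\perp|_{W_m}$, and suppose $\beta_i$ exceeds exactly $n_i$ of the numbers $\tau_1,\dots,\tau_l$. Then $\beta_i\le P^{n_i}\tau_l$. The matrix $(u_{mj})_{j\in A_m}$ has singular values at most $\sqrt k\beta_i$, so at all times
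\[
\det(C_m/\nu^2)\le\prod_i\bigl(1+P^{2n_i}/k\bigr)\le e\,P^{2\sum_in_i}.
\]
Sample $m$ is therefore charged at most $\sum_in_i=\sum_{l'\le l}r_m(\tau_{l'})$ times. At termination $|\Sigma|\le2b_l/D'$.

For $j\notin\Sigma$, let $G_j$ consist of the samples of $H$ that use $j$ and in which $j$ is not novel at termination. Every other slot is absent from at least $D'/2$ of them. For $m\in G_j$ set $a_i=u_{mi}^\top C_m^{-1}u_{mj}$, where $i\in\Sigma\cap A_m$, and set $f=\nu^2C_m^{-1}u_{mj}$. Then $u_{mj}=\sum_ia_iu_{mi}+f$ and $\|a\|^2+\|f\|^2/\nu^2=u_{mj}^\top C_m^{-1}u_{mj}\le P^2$. Consequently
\begin{equation}
t_j=v+\sum_{i\in\Sigma\cap A_m}a_it_i+f,\qquad v\in V_m,\quad\|v\|\le2kP,\quad\|a\|_1\le kP,\quad\|f\|\le kP\tau_l .
\label{eq:seed}
\end{equation}

\step3{dividing by the seeds} If $h_m(\tau_l)=0$, then $\|u_{mj}\|\le\tau_l$ for $j\in A_m$, and no slot is ever novel in $m$. List the other samples of $H$, at most $b_l$ in number, and mark each of their slots as a seed, novel at termination, or neither. This record determines $\Sigma$ and all $G_j$. It takes at most $(M3^k+1)^{b_l}\le Q^{2kb_l}$ values. Divide by the record.

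Next divide so that each seed varies by at most $\tau_l$ in the metric $\rho$. The volume bound allows this with $(1+8P^3)^{4k}\le P^{16k}$ choices per seed, hence at most $P^{32kb_l/D'}$ choices in all.

\step4{confining the other slots} In a resulting part fix a reference configuration, marked by the superscript $0$. For $m\in H$, let $E_m$ be spanned by $W_m^0$ and the $g_m^0(\tau_l)$ right singular vectors of $\Pi_{W_m^0}^\perp|_{V_m}$ whose singular values exceed $\tau_l$. Then $\dist(v,E_m)\le\tau_l\|v\|$ for $v\in V_m$. For any member of the part, each seed $t_i$ with $i\in A_m$ is within $\tau_l$ of $W_m^0$. So (\ref{eq:seed}) gives
\[
\dist(t_j,E_m)\le4k\tau_{l-1}\qquad(j\notin\Sigma,\ m\in G_j).
\]
Apply Lemma~\ref{lem:pin} to the reference pool, with $G=G_j$ and $D_1=D'/2$. It gives subspaces $Z_j$, common to all members of the part, with
\[
\dist(t_j,Z_j)\le16k^3Q\sqrt M\,\tau_{l-1}\le\tfrac12\tau_{l-2},\qquad
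\sum_{j\notin\Sigma}(\dim Z_j-1)\le\frac{4kb_l}{D'} .
\]

\step5{dividing by the other slots} Put $z=\dim Z_j$, which is at least one because $\|t_j\|=1$. If $z=1$, slot $j$ already varies by at most $2\tau_{l-2}$. If $z\ge2$, then up to sign $\Pi_{Z_j}t_j$ lies in a ball of radius $2\tau_{l-3}$ in $Z_j$. Cover this ball by at most $(1+8P)^z\le P^{4(z-1)}$ balls of radius $\tau_{l-2}/2$, and divide accordingly. Slot $j$ then varies by at most $2\tau_{l-2}$. Over all slots this makes at most $P^{16kb_l/D'}$ parts.

\step6{total} Level $l$ multiplies the number of parts by at most $Q^{2kb_l}P^{48kb_l/D'}$. Since $\sum_lb_l\le2b$, the bound follows with Step~1.
\end{proof}

\subsection*{Layer II: one cell rarely fits}

\begin{lemma}[Fit probability]
\label{lem:fit}
Fix a cell of Lemma~\ref{lem:cells} and an integer $R\ge1$. The probability that the cell contains a configuration with $\sum_{m=1}^Mh_m(\tau_n)=R$ that fits within $\tau_{n+1}$ is at most $Q^{7R}P^{-R/2}$.
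\end{lemma}

\begin{proof}
\emph{Step 1 (a fixed pool).} Fix a pool $T^0$ of the cell, with spans $W_A^0$. For any other pool of the cell and $|A|\le k$, the margin gives $\gap(W_A,W_A^0)\le2Q^2\tau_{n+1}\le\tau_n/2$.

Call a set $A$ of slots \emph{$(g,r)$-admissible for $m$} if $|A|=|J_m|-g+r\le k$, the $g$ largest singular values of $\Pi_{W_A^0}^\perp|_{V_m}$ are at least $\tau_n/2$, and the rest are at most $2\tau_n$. Take a configuration as in the statement, and write $g_m,r_m$ for its counts at $\tau_n$. By Weyl's inequality $A_m$ is $(g_m,r_m)$-admissible. Moreover
\begin{equation}
\dist(x_m,W_{A_m}^0)\le3Q^3\tau_{n+1}\quad\text{for all }m,
\label{eq:near}
\end{equation}
and $\sum_mg_m\ge R/2$ by (\ref{eq:use}).

\step2{few admissible lists} Let $A$ and $A'$ both be $(g,r)$-admissible for $m$. Then $V_m$ has a subspace of codimension at most $2g$ whose unit vectors are within $2\tau_n$ of both $W_A^0$ and $W_{A'}^0$. By Lemma~\ref{lem:int} they are within $6kQ\tau_n<1$ of $W_{A\cap A'}^0$. Thus $|A\cap A'|\ge|J_m|-2g$, and $A'$ arises from $A$ by at most $g+r$ exchanges of one slot. There are therefore at most $Q^{2(g+r)}$ admissible sets. There are at most $(2M)^R\le Q^R$ choices of $(g_m,r_m)_m$ with sum $R$. In all there are at most $Q^{3R}$ admissible lists $(g_m,r_m,A_m)_m$.

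\step3{one list} Fix a list with $\sum_mg_m\ge R/2$. The map $c\mapsto\Pi_{W_{A_m}^0}^\perp\sum_{i\in J_m}c_is_i$ has $g_m$ singular values of size at least $\tau_n/(2Q)$. Let the rows of $O_m$ be the corresponding right singular vectors. Then (\ref{eq:near}) implies $\|O_mc_m\|\le6Q^4/P$.

By the Cauchy--Binet formula, $O_m$ has a $g_m\times g_m$ minor of magnitude at least $k^{-g_m/2}$. Condition on all concentrations outside the columns of these minors. By the spread assumption, applied one coordinate at a time, the remaining concentrations have joint density at most $Q^{\sum g_m}$. They must lie in a set of volume at most $(12Q^4\sqrt k/P)^{\sum g_m}$. The probability of (\ref{eq:near}) is therefore at most $(Q^7/P)^{R/2}$. Multiplying by $Q^{3R}$ proves the lemma.
\end{proof}

\subsection*{Layer III: choosing the scale and removing the dimension}

\begin{lemma}[Agreement of spans]
\label{lem:core}
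In the reduced setting fix $\epsilon\ge e^{-Q}$. With probability at least $1-1/Q$, every configuration that fits within $\epsilon$ has $\gap(V_m,W_m)\le Q^{560L^2}\epsilon$ for all $m$.
\end{lemma}

\begin{proof}
\emph{Step 1 (the scale).} Suppose a configuration fits within $\epsilon$ and has largest gap $\gamma>Q^{560L^2}\epsilon=P^{14L}\epsilon$. Put $R_l=\sum_mh_m(\tau_l)\le2kM\le M^2$. Let $l_0\ge1$ be least with $R_{l_0}>0$, so that $\tau_{l_0-1}\ge\gamma$. Put $\theta=K^{1/6}\ge4$. Choose $n\ge1$ maximizing $R_n\theta^{-n}$, and write $R=R_n\ge1$.

Comparison with $l_0$ gives $\theta^{n-l_0}\le M^2$, so $n\le l_0+12L$. Hence $\tau_{n+1}\ge\gamma P^{-12L-2}>\epsilon$. The configuration thus fits within $\tau_{n+1}$, and $n\le Q$. Maximality also gives $R_l\le R\theta^{l-n}$ for all $l\ge1$, so
\[
\Phi_l^{[M]}\le2R\theta^{l-n}\le2R\theta^3\,4^{l-n-3}\qquad(1\le l\le n+3).
\]

\step2{a subsample} Put each sample into $H$ independently with probability $q=\min\{1,48\log M/D\}$. Set $D'=qD/2$ and $b=16qR\theta^3$. If $q<1$, the Chernoff bound shows that the separation on $H$ is below $D'$ with probability at most $M^4e^{-qD/8}\le1/4$. If $q=1$ this cannot happen. By Step~1, the sum $\sum_{l\le n+3}2^{n+3-l}\Phi_l^H$ has mean at most $b/4$, so it exceeds $b$ with probability at most $1/4$. With probability at least $1/2$ over $H$, the configuration therefore satisfies the hypotheses of Lemma~\ref{lem:cells}.

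\step3{the number of cells} Since $K\ge10^9$ and $\log M\le L\log K$,
\[
\frac{96kb}{D'}=\frac{3072R}{\sqrt K}\le\frac R8,\qquad
6kb\le\frac{4608R\log M}{\sqrt K}\le4LR .
\]
For fixed $H$, $n$, and $R$ there are at most $Q^{4LR}P^{R/8}$ cells, and they do not depend on the concentrations. The probability that the event of Lemma~\ref{lem:fit} occurs for one of them is at most
\[
Q^{(4L+7)R}P^{-3R/8}=Q^{(7-11L)R}\le Q^{-4R}.
\]

\step4{summation} For each $H$, the sum of these bounds over $n\le Q$ and $R\ge1$ is at most $2Q^{-3}$. Whenever the conclusion fails, Step~2 shows that one of the events occurs with probability at least $1/2$ over $H$. By Fubini's theorem the conclusion fails with probability at most $4Q^{-3}\le1/Q$.
\end{proof}

\begin{lemma}[Arbitrary dimension]
\label{lem:dim}
In the setting of part (a), put $\Gamma=\Lambda^{4500L^2}$ and fix $\epsilon\in[\Gamma^{-4},\Gamma^{-1})$. With probability at least $1-\alpha$ the following holds for every configuration that fits within $\epsilon$, even if its margin is only $\sigma/2$. After relabeling, $A_m=J_m$ for all $m$, and $\rho(t_i,s_i)\le\Gamma\epsilon$ for all $i$.
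\end{lemma}

\begin{proof}
\emph{Step 1 (a random projection).} Let $\Psi$ be an independent $4k\times d$ standard Gaussian matrix, and put $X=20M^3$. Fix a configuration. We claim that with probability at least $1/2$ both of the following hold:
\begin{itemize}
\item $\|\Psi v\|\ge\|v\|/X$ on every span of at most $2k$ vectors from $S$ and $T$;
\item $\|\Psi v\|\le X\|v\|$ on every $V_m+W_m$.
\end{itemize}
On one such span, $\Psi$ is a Gaussian matrix with at most $2k$ columns. If its least singular value is below $1/X$, some column is within $\sqrt{2k}/X$ of the span of the others. That distance is the norm of a standard Gaussian vector in dimension at least $2k+1$. The first property thus fails with probability at most $(2M^2)^{2k}\cdot2k\,(\sqrt{2k}/X)^{2k+1}\le1/4$. By Markov's inequality for the squared Frobenius norm, the second fails with probability at most $8k^2M/X^2\le1/4$.

\step2{transfer} When both properties hold, apply $\Psi$, normalize both pools, and multiply $c_{mi}$ by $\|\Psi s_i\|$. The new pools have margin $\sigma/(2X^2)$, the spread is at least $w/X$, the signals have norm at most $kX$, and the configuration fits within $X\epsilon$. This is the reduced setting with $Q=\Lambda^8$, and $X\epsilon\ge\Gamma^{-4}\ge e^{-Q}$. Each original gap is at most $X^2$ times the corresponding new gap.

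Suppose that, for given concentrations, some configuration fits within $\epsilon$ and has a gap above $X^3Q^{560L^2}\epsilon$. With probability at least $1/2$ over $\Psi$, the projected truth is then in the reduced setting and the conclusion of Lemma~\ref{lem:core} fails for it at tolerance $X\epsilon$. For each fixed $\Psi$ this has probability at most $1/Q$ over the concentrations. By Fubini's theorem such a configuration exists with probability at most $2/Q\le\alpha$.

\step3{profiles} Outside this event all gaps are at most $X^3Q^{560L^2}\epsilon\le\Lambda^{4492L^2}\epsilon$. Since $10k/\sigma\le\Lambda$ and $\Gamma\epsilon<1$, Lemma~\ref{lem:match} applies with margin $\sigma/2$ and gives the claim.
\end{proof}

\begin{proof}[Proof of part (a)]
Here $\delta=\Gamma^2\be<1$. Work on the event of Lemma~\ref{lem:dim} with $\epsilon=\max\{\be,\Gamma^{-4}\}$, and take a passing candidate, relabeled as in that lemma. By Lemma~\ref{lem:dec} it suffices to show that $\eta=\max_i\rho(t_i,s_i)$ is at most $\delta$. This is immediate if $\be\ge\Gamma^{-4}$.

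Otherwise $\eta\le\Gamma^{-3}$. Suppose $\eta>\Gamma^2\be$. We magnify the error until it contradicts Lemma~\ref{lem:dim}. Change the signs of slots and of their coefficients so that $\rho(t_i,s_i)=\|t_i-s_i\|$. The first claim of Lemma~\ref{lem:dec} gives $\|\hat c_m-c_m\|\le\xi(\eta)$. Put $u=\Gamma^{-5/2}/\eta\ge1$, and define $T'=S+u(T-S)$ and $\tilde c_m=c_m+u(\hat c_m-c_m)$. Then
\[
T'\tilde c_m-x_m=u(T\hat c_m-x_m)+(u^2-u)(T-S)(\hat c_m-c_m),
\]
which has norm at most $\Gamma^{-9/2}+3k^2\sigma^{-2}\Gamma^{-5}\le\Gamma^{-4}$.

After normalization, each column of $T'$ is within $2\Gamma^{-5/2}$ of the corresponding true profile, so $T'$ has margin $\sigma/2$. With the supports $A_m=J_m$ it is a configuration that fits within $\Gamma^{-4}$. Positive separation leaves the identity as the only relabeling that preserves these supports. Lemma~\ref{lem:dim} therefore puts each normalized column $t'_i$ within $\Gamma^{-3}$ of $\R s_i$. But for an index attaining $\eta$, before normalization $\dist(t'_i,\R s_i)=u\dist(t_i,\R s_i)\ge\Gamma^{-5/2}/\sqrt2$ and $\|t'_i\|\le2$. This is a contradiction.
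\end{proof}

\begin{proof}[Proof of part (b)]
Put $\eta=\sigma\be/(2k^2)$ and $\tau=36k\be/(w\sigma\vartheta)$. The hypothesis $\xi(\delta)<\vartheta$ says that $30k^3\tau<\sigma^4\vartheta$. It implies $4\be\le\sigma\vartheta/2$, $k\tau+2\be<\sigma\vartheta$, and $2\sqrt k\tau/\sigma<\sigma/(3k)$.

\step1{a net} For each $\hat N$, take a maximal $\eta$-separated set of pools with $\hat N$ slots and margin $\sigma$, in the metric $\max_j\|t_j-t'_j\|$. It has at most $(3/\eta)^{d\hat N}$ members. For a member $T^0$ and a set $A$ of slots, let $\mathcal U_A$ be the closed $2\be$-neighborhood of $\{\sum_{j\in A}a_jt_j^0:a_j\ge\vartheta\}$. Say that $T^0$ \emph{fits} $m$ if $x_m\in\mathcal U_A$ for some $A$ with $|A|=|J_m|$. Say that $T^0$ \emph{serves} $m$ if, for some $A$ of this size, $\dist(s_i,W_A^0)\le\tau$ for all $i\in J_m$. Serving does not depend on the concentrations.

\step2{unserved samples rarely fit} By the margin, distinct sets $\mathcal U_A$ with $|A|=|J_m|$ are at distance at least $\sigma\vartheta-4\be\ge\sigma\vartheta/2$. Fix $i\in J_m$ and all concentrations other than $c_{mi}$. Then $x_m$ moves on a segment of length at most one, which meets at most $3/(\sigma\vartheta)$ of these sets. If $\dist(s_i,W_A^0)>\tau$, it meets $\mathcal U_A$ in length at most $4\be/\tau$.

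For an unserved sample, every $A$ has such an index $i$. Summing over $i$, the sample is fitted with probability at most $12k\be/(w\sigma\vartheta\tau)=1/3$, conditionally on the other samples. So a member that leaves at least $B(\hat N)$ samples unserved fits all samples with probability at most $e^{-B(\hat N)}$. The sum over all members of all nets is at most $\sum_{\hat N}2^{-d\hat N}\alpha\le\alpha$. Work outside this event.

\step3{served samples have the right span} Take a candidate as in (b), and a net member $T^0$ within $\eta$ of its pool. Since $\|\hat c_m\|_1\le2k^{3/2}/\sigma$, we have $\|x_m-T^0\hat c_m\|\le2\be$. So $T^0$ fits all samples, and fewer than $B(\hat N)$ are unserved.

Let a set $A$ witness that $m$ is served. Then $T^0\hat c_m$ is within $k\tau+2\be<\sigma\vartheta$ of $W_A^0$. The margin and the coefficient floor force $A_m\subseteq A$, so $A_m=A$. It follows that
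\[
\gap(V_m,W_m)\le\gap(V_m,W_A^0)+\gap(W_A^0,W_A)\le\sqrt k(\tau+\eta)/\sigma\le2\sqrt k\tau/\sigma .
\]

\step4{conclusion} The supports of the served samples still have positive separation. By Lemma~\ref{lem:match} every slot is within $\rho$-distance $10k^{3/2}\tau/\sigma^2=\delta$ of a true profile. Lemma~\ref{lem:dec} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:samples}}

\begin{proof}[Proof of part (a)]
For each ordered pair $(i,i')$, the number of samples containing $i$ and not $i'$ is binomial with mean at least $Mp$. By the Chernoff bound it is below $Mp/2$ with probability at most $e^{-Mp/8}\le(\alpha/N)^2$. A union bound gives separation at least $Mp/2\ge D$.

For $D=8k$, every component then occurs, and the truth is among the candidates considered by the separated estimator. The output therefore satisfies (Use), and Theorem~\ref{thm:exact} applies conditionally on the supports. For uniform supports, $p=\frac{k(N-k)}{N(N-1)}\ge\frac k{2N}$.
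\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Step 1 (deficient rank).} Reveal the supports and concentrations to the estimator. The data are then an analytic function of $S$ on a connected manifold of dimension $N(d-1)$. Suppose its derivative has rank below $N(d-1)$ everywhere. The rank is maximal on an open set of full measure, and there the map is locally a coordinate projection with fibers of positive dimension. A measurable estimator is correct, up to relabeling, at no more than $N!$ points of each fiber. By Fubini's theorem it is correct with probability zero. For a randomized estimator, condition also on its randomness.

\step2{two causes} If $M<N/2$, the rank is at most $dM<N(d-1)$. The rank is also deficient if some component never occurs. The number $Y$ of such components has mean $N(1-k/N)^M$. Its indicator variables are pairwise negatively correlated, because $\frac{(N-k)(N-k-1)}{N(N-1)}\le(1-k/N)^2$. Chebyshev's inequality gives $\Pr(Y=0)\le1/\mathbb EY$. If $M\le\frac N{4k}\log N$, then $\mathbb EY\ge Ne^{-2kM/N}\ge\sqrt N$.
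\end{proof}

\begin{proof}[Proof of part (c)]
If $M\le(1-\beta)\frac Nk\log N$, then $\mathbb EY\ge N^{\beta-o(1)}$, and the proof of (b) applies.

For the other direction, separation cannot decrease when samples are added, so take $M=\lceil(1+\beta)\frac Nk\log N\rceil$. Put $\mu=Mk/N$ and $a=8k+2=o(\log N)$. A given component occurs at most $a$ times with probability at most $e^{-\mu}(e\mu/a)^a=N^{-1-\beta+o(1)}$. Some pair of components occurs together three times with probability at most $N^2(Mk^2/N^2)^3=o(1)$. With probability tending to one, the separation is therefore at least $8k$, and the proof of (a) applies.
\end{proof}

\section{Proofs of Propositions~\ref{prop:limits} and~\ref{prop:free}}

\paragraph{Conjecture~R.}
In the present notation, the hypotheses of the conjecture are the spark condition on $S$, (Fit), (Margin), (Use), a positive floor on the candidate coefficients, $|A_m|\ge|J_m|$ for all $m$, and, for each component $i$, two samples with $J_m\cap J_{m'}=\{i\}$. Its conclusion requires that such a pair can be chosen so that $|J_m|$ samples have true support $J_m$, candidate support $A_m$, and linearly independent concentration vectors, and likewise for $m'$.

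\begin{proof}[Proof of Proposition~\ref{prop:limits}]
\emph{Part (a).} Take $N=k+1$ orthonormal profiles, and use each $k$-subset as the support of $k-1$ samples. The separation is $k-1$. Whatever the concentrations, there is a nonzero $a\in\R^N$ with $a_1=0$ that is orthogonal to the concentration vectors of the $k-1$ samples omitting component $1$. Put $t_i=s_i+ua_is_1$. In each sample containing component $1$, replace $c_{m1}$ by $c_{m1}-u\langle a,c_m\rangle$, and keep all other coefficients. Every sample is reproduced on its true support. The $t_i$ are linearly independent, and for small $u\ne0$ the coefficients are positive. Normalization gives a passing candidate with a wrong profile.

\emph{Part (b).} Index $k^2$ orthonormal profiles in $\R^{k^2+1}$ by a $k\times k$ grid, and let $v$ be a unit vector orthogonal to them. Use each row and each column as the support of $\lceil D\rceil$ samples, with all concentrations equal to one. A row and a column meet in exactly one component. So every component has an isolating pair, and the separation is at least $D$.

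Set $a_{11}=a_{22}=1$, $a_{12}=a_{21}=-1$, and $a_i=0$ elsewhere. Keep the supports, and take
\[
t_i=\frac{s_i+a_iv}{\sqrt{1+a_i^2}},\qquad \hat c_{mi}=\sqrt{1+a_i^2}\ge1 .
\]
All row and column sums of $a$ vanish, so the fit is exact. The pool $T$ has margin $1/\sqrt2$. All the stated hypotheses hold, yet four slots make an angle of at least $45^\circ$ with every true profile. At $\be=0$ the conclusion of Theorem~2(c) of \citet{cc} would make them exact. Samples with the same support have identical concentration vectors, so the conclusion of Conjecture~R fails as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Work on the event in Step~1 of the proof of Theorem~\ref{thm:exact}. Take any factorization as in the statement and discard its zero vectors. Let $U$ be the set of slots parallel to no true profile, and let $I$ be the set of components parallel to no slot. There are at most $N$ slots, so $|U|\le|I|$. Rescale the slots outside $U$ to equal true profiles.

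\step1{few wrong spans} Call $m$ \emph{wrong} if $W_m\ne V_m$. Since $\dim W_m\le k=\dim V_m$, a wrong sample has a vector $v_m\in V_m\setminus W_m$. Choose a rational linear map to $\R^{k+1}$ that kills no slot and is injective on each $W_m+\R v_m$. After rescaling, the images of the slots generate a field of transcendence degree at most $k|U|$ over $F_0$. For each wrong $m$, the vector $c_m$ lies in a proper subspace defined over this field. As in Step~5 of the proof of Theorem~\ref{thm:exact}, at most $k|U|$ samples are wrong.

\step2{the other samples} If $W_m=V_m$, the slots of $A_m$ form a basis of $V_m$. By the spark condition, those outside $U$ are distinct profiles indexed by $J_m\setminus I$. Hence $|J_m\cap I|\le|A_m\cap U|$. A slot of $U$ that lies in some $V_m$ has a unique $k$-sparse expansion over $S$, with at least two terms. Every sample whose true span contains the slot contains both corresponding components. So there are at most $\lambda$ such samples.

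\step3{counting} Steps~1 and~2 give
\[
\sum_m|J_m\cap I|\le k\cdot k|U|+\lambda|U|\le(k^2+\lambda)|I|.
\]
Each component occurs more than $k^2+\lambda$ times, so $I=\emptyset$. The slots are then exactly the $N$ true profiles, and the spark condition determines the coefficients.

\step4{uniform supports} Put $\mu=Mk/N$. A component occurs $\mu$ times on average, and a pair at most $\mu/2$ times. If $\mu\ge C(k^2+\log(N/\alpha))$ with $C$ large, Chernoff bounds show that with probability at least $1-\alpha$ every component occurs at least $0.9\mu$ times and every pair at most $0.6\mu$ times. Since $0.3\mu>k^2$, the hypothesis holds with $\lambda=0.6\mu$.
\end{proof}

\end{document}
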